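# Peak Amplification in Quadratic Programming over Graphs: The Critical Dimension Is Three

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how large the optimal decision at one node of a spatially distributed quadratic program (QP) can be when the linear cost at every node has size at most $H$. We consider uniformly strongly convex QPs on bounded-degree graphs, with finite-range or sufficiently fast decaying couplings, whose constraints hold at the origin with a uniform margin. Nothing is assumed about the active constraints. We prove that, up to a constant rescaling of the data, the worst case is given by a branched transport problem with losses. On graphs with uniform volume growth $V(r)$, a bound independent of the network size then exists for every $H$ if and only if $\sum_r V(r)^{-1/3}=\infty$. For large $H$, the worst case has order $H^{3/2}$ on $\mathbb Z$ and $H^3$ on $\mathbb Z^2$, is exponential in $H^{2/3}$ on $\mathbb Z^3$, and is infinite on $\mathbb Z^d$ for $d\ge4$. The lower bounds come from Euclidean projections with heterogeneous nearest-neighbor constraints. They also apply to receding horizon control with any horizon.

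## I. INTRODUCTION

Distributed optimization and control rest on the expectation that the optimal decision at a node is mostly determined by nearby data. A basic form of this expectation concerns size. If the data are moderate at every node, the optimal decision should be moderate at every node, however large the network is. Otherwise, no actuator can be sized without reference to the whole system.

In [1], Motee and Jadbabaie studied QPs with spatially decaying (SD) couplings, combining the operator framework of [2] with multi-parametric programming [3]. Their Theorem 4 fixes an active set whose rows form an onto operator, and represents the solution as an affine function of the data with a decaying kernel. The constants depend on the active set. If they were uniform and the decay were summable, the peak of the solution would be bounded linearly by the peak of the data.

Later work obtains uniform estimates from uniform conditioning of the constraints. In [4], exponential decay is proved for network flows on expanders. In [5], it is proved for equality-constrained problems, at a rate set by a condition number. In [6], it is proved for nonlinear programs under uniform second-order and linear independence conditions. For inequality constraints, such hypotheses concern every active set that can occur.

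Slater's condition, which underlies the duality theorem used in [1], can instead be checked at a single point. The standard estimates derived from it (e.g., [7]) control sums over the network and grow with its size. Dimension-dependent limitations are also known for network coherence [8], but they concern linear local feedback under noise.

In this paper, we find how much of the size-independent bound survives under a uniform Slater condition. Normalize the convexity modulus and the Slater margin to one, and fix a bound on the couplings (Assumptions 1 and 2). If all balls of radius $r$ contain on the order of $r^d$ nodes, the answer for large $H$ is as follows.

| Growth | Worst-case peak of the optimal solution |
|---|---|
| $1\le d<3$ | of order $H^{3/(3-d)}$ |
| $d=3$ | between $\exp(C_1H^{2/3})$ and $\exp(C_2H^{2/3})$ |
| $d>3$ | infinite |

The upper bounds allow arbitrarily degenerate active sets. The examples have linearly independent active constraints, so they satisfy the hypotheses of [1, Theorem 4]. Both follow from a characterization that holds on every bounded-degree graph.

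Informally, the exponents arise as follows. An active constraint with multiplier $\lambda$ acts on a variable $x$ like a gear, and passes the work $W=\lambda x$ to a neighbor. Strong convexity and the Slater margin dissipate about $x^2+\lambda$, which is at best of order $W^{2/3}$. A ball of radius $r$ supplies work of order $r^d$, and moving it a distance $r$ dissipates about $r\cdot r^{2d/3}$. These balance at $d=3$.

Transport with a concave cost $W^\alpha$ goes back to Gilbert [9], and the threshold $\alpha=1-1/d$ is classical in branched transport [10], [11]. In that theory mass is conserved, whereas here the cost is paid out of the load. The contributions of this paper are the two-sided reduction of QP to this lossy problem, and its solution in terms of volume growth, including the critical case.

Sections II and III give the notation and the problem. The transport problem is analyzed in Section IV, and a receding horizon control problem is formulated in Section V. The main results are proved in Section VI, with one estimate deferred to the Appendix.

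## II. PRELIMINARIES

Throughout, $\mathbb G$ is an infinite connected graph with degrees at most $\Delta$. Its hop distance is $\operatorname{dis}$, and $B(k,r)$ is the closed ball of real radius $r\ge0$. We set

$$V_-(r)=\min_k|B(k,r)|,\qquad V_+(r)=\max_k|B(k,r)|,\qquad \Theta_\pm(t)=\int_0^t V_\pm(r)^{-1/3}\,dr$$

for $t\in[0,\infty]$. Since $V_-$ is nondecreasing,

$$V_-(t)^{1/3}\,\Theta_-(t)\ge t. \tag{1}$$

A signal $x=(x_k)_{k\in\mathbb G}$ has a finite-dimensional block at each node, with Euclidean norm $|x_k|$. We write $\|x\|_2^2=\sum_k|x_k|^2$ and $\|x\|_\infty=\sup_k|x_k|$. The signal $x_S$ equals $x$ on $S$ and vanishes elsewhere. The blocks of an operator $\mathcal Q$ are $[\mathcal Q]_{ki}$. Inequalities between signals are entrywise, and $\mathbf 1$ is the all-ones signal. The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

We use the following theorem of Gale [12]. Consider a finite directed network with nonnegative arc capacities and real node demands of either sign. There is a nonnegative flow within the capacities whose net inflow at each node is at least its demand if and only if the total demand of every node set is at most the capacity entering that set.

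## III. PROBLEM SETUP

We study the problem

$$\min_{x\in\ell_2}\ \tfrac12\langle x,\mathcal Px\rangle+\langle c,x\rangle\qquad\text{subject to}\qquad \mathcal Gx\preceq b, \tag{2}$$

where $\mathcal P$ and $\mathcal G$ are bounded operators between $\ell_2$ spaces, $\mathcal P$ is self-adjoint, and $c\in\ell_2$.

*Assumption 1:* $\langle x,\mathcal Px\rangle\ge\|x\|_2^2$ for all $x$, and $b\succeq\mathbf 1$.

This is uniform strong convexity together with a uniform Slater condition, after normalization. Indeed, suppose that the convexity modulus is $\mu>0$ and that $\mathcal Gx^0\preceq b-\delta\mathbf 1$ for some $x^0\in\ell_2$ and $\delta>0$. Substituting $x=x^0+\delta x'$ and dividing the cost by $\mu\delta^2$ gives Assumption 1, with linear term $(c+\mathcal Px^0)/(\mu\delta)$. The margin is measured entrywise because the positive cone of $\ell_2$ has no interior.

*Assumption 2:* For a fixed number $L\ge\Delta$, the coupling strengths

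$$\gamma_{ki}=\|[\mathcal P]_{ki}\|+\|[\mathcal G]_{ki}\|+\|[\mathcal G]_{ik}\|$$

satisfy

$$\sup_k\sum_{i\ne k}\big(\gamma_{ki}\operatorname{dis}(k,i)^3\big)^{1/2}\le L. \tag{3}$$

All bounded finite-range couplings satisfy (3) for some $L$. By Cauchy–Schwarz, so do SD couplings with $\sup_k\sum_i\gamma_{ki}\chi(\operatorname{dis}(k,i))<\infty$, provided that $\sup_k\sum_i\operatorname{dis}(k,i)^3/\chi(\operatorname{dis}(k,i))<\infty$. On $\mathbb Z^d$, this covers $\chi(s)=e^{\alpha s}$ for $\alpha>0$ and $\chi(s)=(1+s)^\alpha$ for $\alpha>d+3$.

Problem (2) has a unique solution $\bar x$. Our object is the *peak function*

$$\Gamma(H)=\sup\big\{\|\bar x\|_\infty:\ \text{Assumptions 1 and 2 hold and }\|c\|_\infty\le H\big\}.$$

The supremum is over all data $\mathcal P,\mathcal G,b,c$ on $\mathbb G$. It includes problems on finite subnetworks of every size.

The lower bounds use a much smaller class.

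*Definition 1:* Problem (2) is *elementary* if it has the following properties.

1. Each node has one scalar variable and one constraint, $\mathcal P=\mathcal I$, and $b=\mathbf 1$.
2. Row $k$ of $\mathcal G$ involves only $x_k$ and one neighboring variable, with coefficients in $[-1,1]$.
3. The nonzero entries of $\mathcal G$ and $c$ involve only a finite set of nodes, called the support.
4. The constraints active at $\bar x$ are linearly independent and have positive multipliers.

## IV. BRANCHED TRANSPORT WITH LOSSES

### A. Definitions

A load $s\ge0$ shipped over a distance $t\ge0$ arrives as

$$g_t(s)=\big(s^{1/3}-t\big)_+^3 .$$

For $s>0$ we have $g_t'(s)=(1-ts^{-1/3})_+^2$. Hence $g_t$ is nondecreasing, convex and 1-Lipschitz. Since $g_t(0)=0$, it is also superadditive. Moreover, for $\eta>0$,

$$g_t\circ g_{t'}=g_{t+t'},\qquad g_t(s)\ge s-3ts^{2/3},\qquad g_{\eta t}(s)=\eta^3g_t(s/\eta^3). \tag{4}$$

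*Definition 2:* Let $h:\mathbb G\to[1,\infty)$. A *plan* for $h$ is a family of loads $s_{ki}\ge0$, $k\ne i$, finitely many of them nonzero, such that every surplus

$$w_k=h_k^2+\sum_i g_{\operatorname{dis}(i,k)}(s_{ik})-\sum_i s_{ki}$$

is nonnegative. For a node $o$, let $\Lambda(o,h)$ be the supremum of $w_o$ over all plans. We write $\Lambda(o,H)$ when $h\equiv H$.

For a finite subtree $T$ of $\mathbb G$ rooted at $o$, define *levels* $a_k\ge1$, starting from the leaves, by

$$a_k^3=h_k^2+\sum_{i\text{ child of }k}(a_i-1)^3 . \tag{5}$$

As with concave-cost flows [13], trees suffice.

*Lemma 1:* For every plan, there is a tree with $a_o^3\ge w_o$. It lies in the union of $\{o\}$ and shortest paths joining the endpoints of the shipments. Consequently, $\Lambda(o,h)=\sup_T a_o^3$.

*Proof:* Replace each shipment $s$ by the loads $s,g_1(s),g_2(s),\dots$ on the successive edges of a shortest path. Then add the loads on each directed edge. By (4) and superadditivity, no surplus decreases.

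If the loaded edges contain a directed cycle, lower all its loads by the smallest one. No surplus decreases, since $g_1$ is 1-Lipschitz. After finitely many such steps, the loaded edges form an acyclic graph.

Keep only the nodes from which $o$ can be reached, together with the edges between them. The retained nodes lose no incoming load. Each of them other than $o$ has an outgoing edge, and $o$ has none.

Given a probability vector $\theta_k$ on the outgoing edges of each retained $k\ne o$, define in topological order

$$\mu_k=h_k^2+\sum_i g_1(\theta_{ik}\mu_i).$$

For $\theta_{ki}=s_{ki}/\sum_j s_{kj}$, induction gives $\mu_k\ge w_k+\sum_j s_{kj}$. In particular, $\mu_o\ge w_o$.

By acyclicity, $\mu_k$ does not depend on $\theta_k$. Since $g_1$ is convex and nondecreasing, $\mu_o$ is convex in each $\theta_k$ separately. We may therefore replace these vectors, one at a time, by coordinate vectors without decreasing $\mu_o$. The selected edges form a tree with $\mu_k=a_k^3$.

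Conversely, every tree gives a plan with $w_o=a_o^3$, in which each $k\neq o$ ships $a_k^3$ to its parent. ∎

### B. Bounds in Terms of Volume Growth

The lower bound collects the supply along nested cells, built in the manner of Christ's dyadic cubes [14].

*Theorem 1:* Let $H,R\ge1$ and $64\,\Theta_-(R)\le H^{2/3}$. For every node $o$, there is a tree in $B(o,32R)$, rooted at $o$, whose levels for $h\equiv H$ satisfy $a_o^3\ge H^2V_-(R)/8$.

*Proof:* Let $Z_0=\mathbb G$. For $j\ge1$, let $Z_j$ be a maximal subset of $Z_{j-1}$ that contains $o$ and has pairwise distances at least $4^j$. Let $\pi_j:Z_{j-1}\to Z_j$ select a nearest point. This map fixes $Z_j$ and moves each point by less than $4^j$.

For $z\in Z_j$, let $Q_j(z)$ be the preimage of $z$ under $\pi_j\circ\dots\circ\pi_1$, with $Q_0(z)=\{z\}$. Put $t_j=4^j/6$. If $j\ge1$ and $\operatorname{dis}(k,z)\le t_j$, then the image of $k$ in $Z_{j-1}$ is at distance less than $t_j+4^j/3=4^j/2$ from $z$. That image is therefore sent to $z$. Hence, for all $j\ge0$,

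$$|Q_j(z)|\ge V_-(t_j). \tag{6}$$

Let $J$ be the least integer with $t_J\ge R$, and define

$$\sigma_0=H^{2/3},\qquad \sigma_{j+1}=\sigma_j-4^{j+1}V_-(t_j)^{-1/3}.$$

Since $4^{j+1}=32(t_j-t_{j-1})$ and $V_-$ is nondecreasing,

$$\sigma_J\ge H^{2/3}-32\,\Theta_-(t_{J-1})\ge \tfrac12H^{2/3}.$$

At stage $j=0,\dots,J-1$, each node $z$ in the finite set $Q_J(o)\cap(Z_j\setminus Z_{j+1})$ ships all that it holds to $\pi_{j+1}(z)$. A node ships at most once and receives nothing afterwards, so this defines a plan.

We claim that before stage $j$, each $z\in Z_j\cap Q_J(o)$ holds at least $\sigma_j^3|Q_j(z)|$. This is true for $j=0$. By (6), the part of this amount that reaches or remains at $\pi_{j+1}(z)$ is at least

$$|Q_j(z)|\Big(\sigma_j-4^{j+1}|Q_j(z)|^{-1/3}\Big)_+^3\ge\sigma_{j+1}^3|Q_j(z)|.$$

Summing over the cells that merge proves the claim. Thus $w_o\ge\sigma_J^3V_-(t_J)\ge H^2V_-(R)/8$.

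The shortest paths of all shipments stay within distance $4+\dots+4^J<32R$ of $o$. Lemma 1 now gives the tree. ∎

The converse needs no doubling or other regularity of the volume.

*Theorem 2:* For every node $o$ and every $H\ge1$,

$$\Theta_+\big(\Lambda(o,H)^{1/3}\big)\le31\,H^{2/3}.$$

*Proof:* See Section VIII. ∎

## V. FORMULATION OF A RECEDING HORIZON CONTROL PROBLEM

Receding horizon control of a spatially distributed linear system reduces to a QP of the form (2) [1, Section V]. Our upper bounds apply whenever that QP satisfies Assumptions 1 and 2. For the lower bounds, we need a reduction in the opposite direction.

Place at each node a copy of the same two-state system. With $\psi=(y,z)$, the dynamics and constraints are

$$y(t+1)=z(t)+u(t),\qquad z(t+1)=0,\qquad \mathcal Gu(t)\preceq\mathbf 1 . \tag{7}$$

The subsystems interact only through the input constraints. The zero input is feasible, never increases $\|\psi\|_\infty$, and brings the state to rest in two steps.

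For a horizon $N\ge1$, take the cost

$$\mathfrak J=\|y(N)\|_2^2+2\|z(N)\|_2^2+\sum_{t=0}^{N-1}\big(\|\psi(t)\|_2^2+\|u(t)\|_2^2\big).$$

The terminal weight solves the Lyapunov equation of the plant, as prescribed in [1]. Substituting (7) gives

$$\mathfrak J=\|\psi(0)\|_2^2+\|u(0)\|_2^2+\|z(0)+u(0)\|_2^2+2\sum_{t=1}^{N-1}\|u(t)\|_2^2 .$$

Hence, for every $N$, the first optimal input solves (2) with $\mathcal P=\mathcal I$, $b=\mathbf 1$ and $c=z(0)/2$. Starting from $\psi(0)=(0,2c)$, the closed loop reaches

$$y(1)=2c+\bar x . \tag{8}$$

## VI. ANALYSIS OF THE PEAK OF THE OPTIMAL SOLUTION

We begin with a local energy balance.

*Lemma 2:* Under Assumption 1, the solution of (2) has a finitely supported Lagrange multiplier $\lambda\succeq0$, and $\|\bar x\|_2\le\|c\|_2$. Suppose that $h_k\ge\max(1,|c_k|)$ for all $k$, and put

$$e_k=1+|\bar x_k|^2+|\lambda_k|,\qquad M_{ki}=\max(e_k,e_i),\qquad m_{ki}=\min(e_k,e_i).$$

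Then, for every finite $S\subset\mathbb G$,

$$\sum_{k\in S}e_k\le2\sum_{k\in S}h_k^2+2\sum_{k\in S,\ i\notin S}\gamma_{ki}M_{ki}\sqrt{m_{ki}} . \tag{9}$$

*Proof:* Only finitely many entries of $\mathcal G\bar x\in\ell_2$ exceed $1/2$. All other constraints hold on an $\ell_2$-neighborhood of $\bar x$. Thus $\bar x$ is a local minimizer subject to finitely many linear inequalities. Farkas' lemma gives a finitely supported $\lambda\succeq0$ with

$$\mathcal P\bar x+c+\mathcal G^*\lambda=0,\qquad \langle\lambda_k,(\mathcal G\bar x)_k\rangle=\langle\lambda_k,b_k\rangle\ge|\lambda_k|. \tag{10}$$

Pairing the first equation with $\bar x$ gives $\|\bar x\|_2\le\|c\|_2$.

Now pair it with $\bar x_S$. The three terms sum to zero and satisfy

$$\begin{aligned}
\langle\bar x_S,\mathcal P\bar x\rangle&\ge\|\bar x_S\|_2^2+\langle\bar x_S,\mathcal P\bar x_{S^c}\rangle,\\
\langle\bar x_S,c\rangle&\ge-\tfrac12\|\bar x_S\|_2^2-\tfrac12\|c_S\|_2^2,\\
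\langle\mathcal G\bar x_S,\lambda\rangle&=\langle\mathcal G\bar x,\lambda_S\rangle-\langle\mathcal G\bar x_{S^c},\lambda_S\rangle+\langle\mathcal G\bar x_S,\lambda_{S^c}\rangle .
\end{aligned}$$

Each of $|\bar x_k||\bar x_i|$, $|\lambda_k||\bar x_i|$ and $|\lambda_i||\bar x_k|$ is at most $M_{ki}\sqrt{m_{ki}}$. Using (10), we obtain

$$\sum_{k\in S}\big(\tfrac12|\bar x_k|^2+|\lambda_k|\big)\le\tfrac12\sum_{k\in S}h_k^2+\sum_{k\in S,\ i\notin S}\gamma_{ki}M_{ki}\sqrt{m_{ki}} .$$

Multiply by two and add $|S|\le\sum_{k\in S}h_k^2$ to get (9). ∎

The next theorem identifies the worst case of the QP with the transport problem. It holds at every node and for nonuniform bounds on the data.

*Theorem 3:* Let $o\in\mathbb G$ and $h:\mathbb G\to[1,\infty)$.

(a) If Assumptions 1 and 2 hold and $|c_k|\le h_k$ for all $k$, then

$$|\bar x_o|^2+|\lambda_o|\le\Lambda(o,750L^5h).$$

(b) For every finite tree $T$ rooted at $o$, there is an elementary problem supported in $T$ that satisfies Assumptions 1 and 2, has $|c_k|\le2h_k$ for all $k$, and has $\bar x_o\ge(a_o^3/2)^{1/2}$. In particular, the supremum of $\bar x_o^2$ over such problems is at least $\Lambda(o,h)/2$.

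*Proof:* (a) We turn (9) into a plan in three steps. For $k\ne i$, write $\rho_{ki}=\operatorname{dis}(k,i)$ and $\beta_{ki}=(\gamma_{ki}\rho_{ki}^3)^{1/2}$. These quantities are symmetric, and $\sum_{i\ne k}\beta_{ki}\le L$.

*Step 1: Removal of weak couplings.* Call a pair $\{k,i\}$ *heavy* if $\beta_{ki}M_{ki}>2L\rho_{ki}^3$. A heavy pair has $M_{ki}>2\rho_{ki}^3\ge2$. Only finitely many nodes have $e_k>2$, and balls are finite, so there are finitely many heavy pairs.

For any other pair, $2\gamma_{ki}M_{ki}\sqrt{m_{ki}}\le4L\beta_{ki}\sqrt{e_k}$. The sum of these terms over $i$ is at most

$$4L^2\sqrt{e_k}\le \tfrac12e_k+8L^4 .$$

Thus (9) implies

$$\sum_{k\in S}\big(e_k-20L^4h_k^2\big)\le\sum_{\substack{k\in S,\ i\notin S\\ \{k,i\}\text{ heavy}}}U_{ki},\qquad U_{ki}:=\frac{4\beta_{ki}^2M_{ki}^{3/2}}{\rho_{ki}^3}. \tag{11}$$

*Step 2: A flow.* Let $\Omega$ consist of $o$ and the endpoints of the heavy pairs. By (11) and Gale's theorem, there are flows $0\le f_{ki}\le U_{ki}$ on the heavy pairs such that

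$$20L^4h_k^2+\sum_i f_{ik}-\sum_i f_{ki}\ge e_k\qquad\text{for all }k\in\Omega. \tag{12}$$

After opposite flows are cancelled, each pair is used in at most one direction.

*Step 3: Payment of the losses.* Let $\eta=1/(30L^2)$. Consider a pair with flow $f>0$, and omit its indices. Put $t=\eta\rho$ and

$$D=(f^{1/3}+t)^3-f\le\tfrac92\,tf^{2/3}+\tfrac52\,t^3 .$$

The bounds $f\le U$, $\beta\le L$ and $\rho\ge1$ give $\rho f^{2/3}\le3L\beta M$. Heaviness gives $t^3\le\eta L\beta M/2$. Therefore

$$D\le15\eta L\beta M=\frac{\beta M}{2L}.$$

Charge $D$ to an endpoint at which $e$ equals $M$. By (3), the total charge to a node $k$ is at most $e_k/2$.

If the sender is charged, put $\tilde s=f+D$, so that $g_t(\tilde s)=f$. If the receiver is charged, put $\tilde s=f$, so that $g_t(\tilde s)\ge f-D$ by (4). Then (12) gives

$$20L^4h_k^2+\sum_i g_{\eta\rho_{ik}}(\tilde s_{ik})-\sum_i\tilde s_{ki}\ge \tfrac12e_k\qquad\text{for all }k\in\Omega.$$

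Divide by $\eta^3$ and use (4). Since $20L^4/\eta^3\le(750L^5)^2$, the loads $\tilde s/\eta^3$ form a plan for $750L^5h$. Its surplus at $o$ is at least $e_o/(2\eta^3)\ge e_o$, which proves (a).

(b) Delete from $T$ every node $k\ne o$ with $a_k=1$, together with its descendants. By (5), the remaining levels do not change. Let $p(k)$ be the parent of $k$, and set

$$\xi_k=(a_k^2+h_k^2)^{1/2}\quad(k\ne o),\qquad \xi_o=(a_o^3/2+h_o^2)^{1/2}.$$

We have $\xi_k\ge\max(a_k,h_k)$ throughout $T$. At the root, this uses $a^2\le a^3/2+1$ for $a\ge0$.

For $k\in T\setminus\{o\}$, impose the constraint

$$\frac{a_k}{\xi_k}\,x_k-\frac{a_k-1}{\xi_{p(k)}}\,x_{p(k)}\le1 . \tag{13}$$

All other rows of $\mathcal G$ are zero. By (5), $a_k-1\le a_{p(k)}$, so both fractions lie in $(0,1]$. Take $\mathcal P=\mathcal I$ and

$$c_k=-\frac{3h_k^2+a_k}{2\xi_k}\quad(k\in T\setminus\{o\}),\qquad c_o=-\frac{3h_o^2}{2\xi_o},$$

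with $c=0$ outside $T$. Then $|c_k|\le2h_k$. For distinct nodes, $\gamma_{ki}\le1$ on the edges of $T$ and $\gamma_{ki}=0$ otherwise. Hence (3) holds, since $L\ge\Delta$.

We claim that the solution is $\xi$, extended by zero, with multipliers $\lambda_k=(a_k-1)^2/2>0$ for the constraints (13). Each of these constraints holds with equality at $\xi$. At $k\in T\setminus\{o\}$, the stationarity expression multiplied by $\xi_k$ is

$$\begin{aligned}
&\xi_k^2+c_k\xi_k+a_k\lambda_k-\sum_{i\text{ child of }k}(a_i-1)\lambda_i\\
&\qquad=a_k^2+h_k^2-\frac{3h_k^2+a_k}{2}+\frac{a_k(a_k-1)^2}{2}-\frac{a_k^3-h_k^2}{2}=0 .
\end{aligned}$$

At the root, it is $\xi_o^2-3h_o^2/2-(a_o^3-h_o^2)/2=0$. Stationarity is trivial outside $T$, so $\bar x=\xi$.

Finally, the rows (13) are linearly independent. Their restriction to the columns in $T\setminus\{o\}$, ordered by depth, is triangular with nonzero diagonal. ∎

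Combining Theorem 3 with the bounds of Section IV gives our main result.

*Theorem 4:* Let $H\ge2$, and let $\Gamma$ be the peak function under Assumptions 1 and 2.

(a) The peak function satisfies

$$\Theta_+\big(\Gamma(H)^{2/3}\big)\le2600\,L^{10/3}H^{2/3}.$$

(b) Let $R\ge1$ and $102\,\Theta_-(R)\le H^{2/3}$. For every node $o$, there is an elementary problem supported in $B(o,32R)$ with $\|c\|_\infty\le H$ and

$$\Gamma(H)\ge\bar x_o\ge\frac H8\,V_-(R)^{1/2}\ge R^{3/2}.$$

(c) Suppose that the growth is uniform, meaning that $V_+/V_-$ is bounded. This holds, for example, on vertex-transitive graphs. Then $\Gamma(H)$ is finite for every $H$ if and only if

$$\sum_{r\ge0}V_+(r)^{-1/3}=\infty .$$

*Proof:* For (a), Theorem 3(a) gives $\Gamma(H)^2\le\sup_o\Lambda(o,750L^5H)$. Apply Theorem 2, using the continuity and monotonicity of $\Theta_+$ and the bound $31\cdot750^{2/3}<2600$.

For (b), the hypothesis implies $64\,\Theta_-(R)\le(H/2)^{2/3}$. Theorems 1 and 3(b), with $h\equiv H/2$, give $\bar x_o\ge HV_-(R)^{1/2}/8$. By (1), $H^{2/3}V_-(R)^{1/3}\ge102R$, which yields the last inequality.

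For (c), the series equals $\Theta_+(\infty)$. If it diverges, then (a) forces $\Gamma(H)<\infty$. If it converges, then $\Theta_-(\infty)<\infty$ as well. For large $H$, part (b) then applies to every $R$, so $\Gamma(H)=\infty$. ∎

The proof of (a) also bounds the multipliers, with $\|\lambda\|_\infty^{1/3}$ in place of $\Gamma(H)^{2/3}$.

Every infinite connected graph has $V_-(r)\ge r$. Part (b) therefore always gives elementary problems whose peak is at least a constant times $H^{3/2}$ for large $H$. A summable bound on the kernels in [1, Theorem 4], uniform over these problems, would give a peak of order at most $H$. Hence no such bound exists on any of our graphs.

*Corollary 1:* Suppose that $|B(k,r)|\asymp r^d$, uniformly in $k$ and $r\ge1$, for a real number $d\ge1$. Then, for all sufficiently large $H$,

$$\Gamma(H)\asymp H^{3/(3-d)}\quad(d<3),\qquad \log\Gamma(H)\asymp H^{2/3}\quad(d=3),\qquad \Gamma(H)=\infty\quad(d>3).$$

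The constants depend only on $L$, $d$ and the volume constants. If $d>3$, the examples can be chosen with $\bar x_o\to\infty$ and $\bar x_o\ge\epsilon_0\|c\|_2$ for a fixed $\epsilon_0>0$.

*Proof:* For $t\ge2$, both $\Theta_\pm(t)$ have order $t^{1-d/3}$, $\log t$ or $1$ in the three cases. Apply Theorem 4(a) and (b). For the last claim, note that the examples satisfy $\|c\|_2\le HV_+(32R)^{1/2}\asymp HV_-(R)^{1/2}$. ∎

Thus, above dimension three, the global estimate $\|\bar x\|_\infty\le\|c\|_2$ is sharp up to a constant, even for data spread over arbitrarily many nodes. This affects spatial truncation and closed-loop behavior.

*Corollary 2:* Suppose that $\Theta_-(\infty)<\infty$, as on $\mathbb Z^4$, and let $H\ge(102\,\Theta_-(\infty))^{3/2}$. There is a single nearest-neighbor operator $\mathcal G$, with entries in $[-1,1]$, such that the following hold for $\mathcal P=\mathcal I$ and $b=\mathbf 1$.

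(a) The peak $\|\bar x\|_\infty$ is unbounded over finitely supported $c$ with $\|c\|_\infty\le H$.

(b) For every radius $r$, any rule that estimates each $\bar x_k$ from $\mathcal G$ and the values of $c$ on $B(k,r)$ has unbounded $\ell_\infty$ error over these $c$.

(c) For every horizon, the receding horizon controller of Section V makes $\|\psi(1)\|_\infty$ unbounded over finitely supported initial states with $\|\psi(0)\|_\infty\le2H$.

*Proof:* Choose disjoint balls $B(o_R,32R)$ for $R=1,2,\dots$. Place in each the constraints of the corresponding problem from Theorem 4(b), and let $c^R$ be its linear term. For $c=c^R$, the solution vanishes outside that ball and has $\bar x_{o_R}\ge R^{3/2}$. This proves (a), and (c) follows from (8).

Now set $c^R$ to zero outside $B(o_R,r)$. By Lemma 2, the new solution has size at most $HV_+(r)^{1/2}$ at $o_R$. A rule of radius $r$ returns the same value at $o_R$ for both linear terms. On one of them, its error is at least $\frac12\big(R^{3/2}-HV_+(r)^{1/2}\big)$. Letting $R\to\infty$ proves (b). ∎

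## VII. CONCLUSIONS

Under uniform strong convexity, a uniform Slater margin and the coupling bound (3), the worst-case size of an optimal decision is governed by branched transport with losses. This gives sharp size-independent bounds through dimension three, with no regularity of the active constraints. In higher dimensions, sufficiently large but bounded data can concentrate on one node without limit, and no fixed truncation radius gives a bounded pointwise error.

The examples use heterogeneous constraints. It remains open whether the critical dimension changes when $\mathcal P$, $\mathcal G$ and $b$ are all translation invariant. We also do not know the weakest decay condition that can replace (3).

## VIII. APPENDIX: PROOF OF THEOREM 2

*Proof:* We construct a weighted count of descendants that dominates the recursion (5) on every tree. Write $V=V_+$ and $V(-1)=0$. For integers $r\ge0$, define

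$$q_0=H^2,\qquad F_r=\sum_{j=0}^r q_j\big(V(j)-V(j-1)\big),\qquad q_{r+1}=q_r\Big(1-\tfrac18F_r^{-1/3}\Big).$$

The sequence $F_r$ is nondecreasing and at least one. The sequence $q_r$ is positive and decreasing. Summation by parts gives

$$F_r=q_rV(r)+\sum_{j<r}(q_j-q_{j+1})V(j). \tag{14}$$

In particular, $q_jV(j)\le F_j$. Each term of the sum in (14) is therefore at most $F_j^{2/3}/8$, so

$$F_r\le q_rV(r)+\tfrac r8F_r^{2/3}. \tag{15}$$

Let $R$ be the least integer with $F_R^{1/3}\le R/4$, and let $R=\infty$ if there is none. For $r<R$, (15) gives $F_r\le2q_rV(r)$. Using $(1-s)^{1/3}\le1-s/3$, we obtain

$$q_{r+1}^{1/3}\le q_r^{1/3}-\tfrac1{24}(q_r/F_r)^{1/3}\le q_r^{1/3}-\tfrac1{31}V(r)^{-1/3}.$$

Summing over $r<R$ yields

$$\Theta_+(R)\le31H^{2/3}. \tag{16}$$

If $R=\infty$, the theorem follows. Otherwise, it suffices to show that $a_o\le R$ for every tree $T$ with $h\equiv H$.

Put $\varphi_r=(1-r/R)_+$ and $\kappa_r=q_r\varphi_r^3$. Fix $k\in T$. List $k$ and its descendants in order of their depths $0=r_1\le r_2\le\cdots$ below $k$, and define

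$$W_k=\sum_n\kappa_{r_n},\qquad W_k'=\sum_n\kappa_{r_n+1}.$$

At most $V(r)$ of these nodes have depth at most $r$. Summation by parts and (14) give

$$\sum_{n:\ r_n\le r}q_{r_n}\le F_r . \tag{17}$$

Hence $1\le H^2\le W_k\le F_R$.

We next show that $W_k-W_k'\le W_k^{2/3}$. The definitions imply

$$\kappa_r-\kappa_{r+1}\le\tfrac18\kappa_rF_r^{-1/3}+\tfrac3R\,q_r\varphi_r^2 . \tag{18}$$

For the first term, let $\Sigma_n=\kappa_{r_1}+\dots+\kappa_{r_n}$ and $\Sigma_0=0$. By (17), $\Sigma_n\le F_{r_n}$, and so

$$\sum_n\kappa_{r_n}F_{r_n}^{-1/3}\le\sum_n(\Sigma_n-\Sigma_{n-1})\Sigma_n^{-1/3}\le\int_0^{W_k}s^{-1/3}\,ds=\tfrac32W_k^{2/3}.$$

For the second term, Hölder's inequality and (17) give

$$\sum_n q_{r_n}\varphi_{r_n}^2\le W_k^{2/3}\Big(\sum_{n:\ r_n<R}q_{r_n}\Big)^{1/3}\le W_k^{2/3}F_R^{1/3}\le\tfrac R4W_k^{2/3}.$$

Summing (18), we find $W_k-W_k'\le(\frac3{16}+\frac34)W_k^{2/3}\le W_k^{2/3}$. Since $W_k\ge1$, it follows that

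$$W_k'\ge W_k^{2/3}\big(W_k^{1/3}-1\big)\ge\big(W_k^{1/3}-1\big)^3 .$$

Therefore

$$W_k=H^2+\sum_{i\text{ child of }k}W_i'\ \ge\ H^2+\sum_{i\text{ child of }k}\big(W_i^{1/3}-1\big)^3 .$$

Comparison with (5), by induction from the leaves, gives $a_k^3\le W_k\le F_R\le R^3$. By Lemma 1, $\Lambda(o,H)^{1/3}\le R$, and (16) gives the theorem. ∎

## REFERENCES

[1] N. Motee and A. Jadbabaie, "Distributed quadratic programming over arbitrary graphs," Univ. of Pennsylvania, 2007. Statement numbers refer to this version. Journal version: "Distributed multi-parametric quadratic programming," *IEEE Trans. Automatic Control*, vol. 54, no. 10, 2009.

[2] N. Motee and A. Jadbabaie, "Optimal control of spatially distributed systems," *IEEE Trans. Automatic Control*, vol. 53, no. 7, 2008.

[3] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, no. 1, 2002.

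[4] P. Rebeschini and S. Tatikonda, "Locality in network optimization," arXiv:1509.06246.

[5] R. Brown, F. Rossi, K. Solovey, M. T. Wolf, and M. Pavone, "On local computation for optimization in multi-agent systems," arXiv:2002.12313.

[6] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optimization*, vol. 32, no. 2, 2022; arXiv:2101.03067.

[7] A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods," *SIAM J. Optimization*, vol. 19, no. 4, 2009.

[8] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Automatic Control*, vol. 57, no. 9, 2012; arXiv:1112.4011.

[9] E. N. Gilbert, "Minimum cost communication networks," *Bell System Technical Journal*, vol. 46, 1967.

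[10] Q. Xia, "Optimal paths related to transport problems," *Communications in Contemporary Mathematics*, vol. 5, no. 2, 2003.

[11] M. Bernot, V. Caselles, and J.-M. Morel, *Optimal Transportation Networks: Models and Theory*. Springer, 2009.

[12] D. Gale, "A theorem on flows in networks," *Pacific J. Mathematics*, vol. 7, no. 2, 1957.

[13] W. I. Zangwill, "Minimum concave cost flows in certain networks," *Management Science*, vol. 14, no. 7, 1968.

[14] M. Christ, "A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral," *Colloquium Mathematicum*, vol. 60/61, 1990.
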